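\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{Short Proofs of the Communication Bounds for Distributed Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the experts problem in which the costs of $n$ experts are spread over $s$ servers for $T$ days. Jia et al.\ (2024) gave protocols with regret $R$ and communication $\tilde O(n/R^2+Ts)$, and a matching lower bound for servers with little memory. We give short, self-contained proofs of both directions. For the upper bound, one application of Cauchy--Schwarz gives high-probability regret against an adaptive adversary, with no boosting, and the servers send only names of experts. The same argument improves their tradeoff for $\ell_p$ aggregation with $1<p\le 2$. For the lower bound, we compute the likelihood ratio of a transcript exactly, which removes the need for a direct sum theorem or a strong data processing inequality.
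\end{abstract}

\section{Introduction}

In online prediction with expert advice, a learner follows one of $n$ experts on each of $T$ days and tries to do almost as well as the best of them. In the distributed version, the learner is a coordinator that does not see the costs. Each cost is the sum, the maximum or the $\ell_p$ norm of $s$ numbers held by different servers, and every bit exchanged with the servers is charged.

\citet{jia} determined the tradeoff between regret and communication in this problem. Their upper bound uses three protocols. Each is analyzed in expectation, copied logarithmically many times, and placed under a second experts algorithm. Their lower bound is a reduction from a communication problem of \citet{srinivas}, whose hardness rests on the distributed data processing inequality of \citet{braverman}.

We prove both bounds from textbook inequalities, using three observations.
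\begin{enumerate}
\item If a weight is \emph{divided} by $1+\eta\hat l$, where $\hat l$ estimates the cost, then its reciprocal is linear in $\hat l$. A second moment bound on $\hat l$ then gives an exponential tail bound on the regret.
\item An $\ell_p$ norm can be estimated with constant second moment from one random scale and four ORs of local coin flips.
\item Given the transcript and the contents of memory, independent days remain independent. The likelihood ratio for a planted good expert is therefore an explicit product.
\end{enumerate}

Table~\ref{tab:results} lists the results. We obtain the regret and communication guarantees of Theorems 4.1--4.3 and 5.1--5.4 of \citet{jia} with simpler protocols, and we obtain their lower bound, Theorem 5.5. As in their argument, the constant hidden in the memory hypothesis of the lower bound must in general be small; Section~\ref{sec:lb} makes this precise.

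\begin{table}[h]
\caption{Bits of communication for regret $R$. The upper bounds hold with probability $1-1/\mathrm{poly}(T)$ against a strong adversary. Ours apply once $R$ exceeds a constant times $\sqrt{\log(nT)/T}$, so that $s/R^2=O(Ts)$. The term $Ts$ in the lower bounds is for protocols that report whether each day's cost is zero. Here $M$ is the server memory and $K>0$ is a small constant.}
\label{tab:results}
\centering\small
\medskip
\begin{tabular}{l|cc}
\toprule
 & \citet{jia} & This paper\\
\midrule
Sum, message-passing & $\tilde O(n/R^2+Ts)$ & $\tilde O((n+s)/R^2)$\\
Max and $\ell_{p>2}$, broadcast & $\tilde O(n/R^2+Ts)$ & $\tilde O((n+s)/R^2)$\\
$\ell_p$ with $1+\varepsilon<p\le2$, broadcast & $\tilde O(n/R^{1+1/\varepsilon}+Ts)$ & $\tilde O((n+s)/R^2)$\\
\midrule
Lower bound, $1\le p\le\infty$ & $\Omega(n/R^2+Ts)$ & $\Omega(n/R^2+Ts)$\\
Memory allowed & $M\le K(\frac{n}{sTR^2}+1)$ & $M\le K(\frac{n}{TR^2}+1)$\\
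\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\textbf{Distributed learning with expert advice.}~\citet{kanade} treat the case where one server holds all of a day's costs. The general model is due to \citet{jia}. So are two ideas that we reuse: a server signals with probability proportional to its cost, and exponential random variables turn an $\ell_p$ norm into a maximum. \citet{wz} tame the variance of the second estimator with a geometric mean of independent copies, and they replace the term $Ts$ by $s/R^2$. Our four ORs play the role of their copies. They bound the expected regret for $\ell_p$ costs in the harder message-passing model, under a different normalization. We do not reprove that result.

\textbf{Learning from estimated costs.}~Observing only a random subset of the days is the label efficient prediction of \citet{cls}. Our update is exponential weights applied to $\eta^{-1}\ln(1+\eta\hat l)$. Using such a logarithm to get exponential tails is a known device. It appears in robust mean estimation \citep{catoni}, in the analysis of implicit exploration \citep{neu}, and in logarithmic smoothing \citep{sakhi}.

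\textbf{Communication lower bounds.}~Our hard distribution is the usual one, with a single biased coordinate. \citet{shamir} calls it hide-and-seek, and deduces a lower bound on the expected regret of learners that retain $b$ bits per day. His proof passes from relative entropy through $\chi^2$-divergence to mutual information. \citet{srinivas} instead combine $n$ copies of the detection problem of \citet{braverman}. In distributed estimation, \citet{how} replace data processing inequalities by a bound on the conditional mean of a large set, which on the Boolean cube is the level-1 inequality. We take that idea from them. Our simplification is to apply it once, to the whole input, after writing down the likelihood ratio.

\section{Preliminaries and Notation}

We assume $n,T\ge2$, write $[n]=\{1,\dots,n\}$, and let $\tilde O$ hide powers of $\log(nTs)$. Besides the inequalities of Markov, Chebyshev, Jensen and Cauchy--Schwarz, we use two standard facts \citep{cover}.
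\begin{itemize}
\item \emph{Pinsker's inequality:} $\KL(P\|Q)\ge2(P(E)-Q(E))^2$ for every event $E$, where $\KL$ is in nats.
\item \emph{Source coding:} a random binary string with values in a prefix-free set has entropy, in bits, at most its expected length.
\end{itemize}

\subsection{Distributed Experts Problem}

On day $t$ the coordinator picks an expert $I_t$. Each server $j\in[s]$ then sees local costs $l_{i,j}^t\ge0$ for $i\in[n]$, and the parties communicate. The cost of expert $i$ is $l_i^t=\|(l_{i,1}^t,\dots,l_{i,s}^t)\|_p$, which is assumed to lie in $[0,1]$. The sum is the case $p=1$ and the maximum is the case $p=\infty$. The \emph{regret} is
\[
\frac1T\max_{i\in[n]}\sum_{t=1}^T\bigl(l_{I_t}^t-l_i^t\bigr).
\]

\textbf{Communication models.}~A message is seen by the coordinator and one server in the \emph{message-passing model}, and by everyone in the \emph{broadcast model}. In both, the coordinator decides from its coins and the transcript who sends the next bit and when the day ends. Polling a server costs $\Theta(1)$ bits, and at least one. A server carries at most $M$ bits from one day to the next. Our protocols use private coins and $M=0$. Our lower bound holds even if all coins are public and the servers may consult the date and the entire past transcript for free.

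\textbf{Adversaries.}~An \emph{oblivious} adversary fixes all costs in advance. A \emph{strong} adversary chooses the costs of day $t$ knowing everything that happened on earlier days. It thus knows the distribution of $I_t$, but not the coins of day $t$. We write $\E_t$ for expectation conditioned on the earlier days and on the costs of day $t$.

\section{Proposed Algorithms}

\subsection{Overview}

Algorithm~\ref{alg:main} serves for all aggregation functions. On a random fraction $q$ of the days it runs a \emph{probe}, which returns an estimate $Y_i\ge0$ of each cost $l_i$. We omit the superscript $t$ when describing a probe. To \emph{name} an expert is to send its index.

\begin{algorithm}[h]
\caption{Reciprocal weights}
\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} sampling rate $q\in(0,1]$, failure parameter $\delta\in(0,1/2]$;
\STATE Set $\Lambda=\ln(n/\delta)$, $V=200/q$, $\eta=\sqrt{\Lambda/(VT)}$, and $w_i^0=1$ for all $i$;
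\STATE If $qT<\Lambda$, follow expert $1$ on all days, send nothing, and stop;
\FOR{$t=1$ \textbf{to} $T$}
\STATE Pick $I_t=i$ with probability proportional to $w_i^{t-1}$;
\STATE Independently, with probability $q$, run a probe and set $\hat l^t=Y/q$; otherwise set $\hat l^t=0$;
\STATE Set $w_i^t=w_i^{t-1}/(1+\eta\hat l_i^t)$ for all $i$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The Sum Probe}

This probe works in the message-passing model. The coordinator polls each server once. Server $j$ names each expert $i$ independently with probability $l_{i,j}$, and $Y_i$ is the number of times that $i$ is named.

\subsection{The $\ell_p$ Probe}

This probe works in the broadcast model for all $1\le p\le\infty$. Let $h(z)=1-e^{-z^p}$ for finite $p$, and $h(z)=\mathbf 1[z\ge1]$ for $p=\infty$. In either case,
\begin{equation}\label{eq:or}
1-h(l_i/\theta)=\prod_{j=1}^s\bigl(1-h(l_{i,j}/\theta)\bigr)\qquad\text{for all }\theta>0.
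\end{equation}
Put $g(\theta)=\min\{1,\theta^{-2}\}$ and $c=\int_0^\infty h(1/u)^4\,du$. The probe has three steps.
\begin{enumerate}
\item The coordinator draws $\theta\in\{k/T:k\in[T^2]\}$ with probability $g(\theta)/(2T)$ and broadcasts it. These probabilities sum to at most $\frac12\int_0^\infty g=1$. With the remaining probability, the probe returns $Y=0$.
\item The coordinator makes four passes over the servers. In each pass, server $j$ names each expert $i$ that has not yet been named in that pass, independently with probability $h(l_{i,j}/\theta)$.
\item The estimate is $Y_i=2/(c\,g(\theta))$ if $i$ was named in all four passes, and $Y_i=0$ otherwise.
\end{enumerate}

The analysis uses only the following properties of the probes (see Section~\ref{pf:probe}).

\begin{lemma}\label{lem:probe}
For either probe and every expert $i$, we have $l_i-14/T\le\E[Y_i]\le l_i$ and $\E[Y_i^2]\le200$. The number $N$ of names sent satisfies $\E[2^{N/n}]\le16$.
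\end{lemma}

\section{Formal Guarantees}

\subsection{Upper Bound}

\begin{theorem}\label{thm:ub}
Consider sum aggregation in the message-passing model, or $\ell_p$ aggregation with $1\le p\le\infty$ in the broadcast model. Against a strong adversary, with probability at least $1-2\delta$, Algorithm~\ref{alg:main} has regret $O\bigl(\sqrt{\ln(n/\delta)/(qT)}\bigr)$ and sends $O\bigl(qT(n\log n+s+\log T)\bigr)$ bits. The constants are absolute.
\end{theorem}

The proof is in Section~\ref{pf:ub}. Taking $\delta=1/\mathrm{poly}(T)$ and $q=\Theta(\log(nT)/(TR^2))$ gives the upper bounds of Table~\ref{tab:results}. \citet{jia} state their theorems in terms of a sampling budget $b_e$, and we recover that form as follows.

\begin{corollary}\label{cor:ub}
Let $b_e\in[n]$ and $x=n\log n/(Tb_e)$. In the settings of Theorem~\ref{thm:ub}, one can achieve
\begin{enumerate}
\item[(a)] regret $O(\sqrt x)$ with $\tilde O(Tb_e)+O(Ts)$ bits, with probability at least $9/10$;
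\item[(b)] regret $O(\sqrt x+\sqrt{\log T/T})$ with $\tilde O(T(b_e+s))$ bits, with probability at least $1-T^{-a}$, for any constant $a>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $q=b_e/n$ and $\delta=1/20$. For (b), take $q=\min\{1,(b_e\log_2T)/n\}$ and $\delta=T^{-a}/2$. Then $\Lambda=O(\log n+\log T)$, so $\Lambda/(qT)$ is $O(x)$ if $q<1$, and $O(x+\log T/T)$ if $q=1$.
\end{proof}

The regret in (b) is $O(\sqrt{n\log(nT)/(Tb_e)})$, which is their bound for the sum and the maximum. It also implies their $\ell_p$ bound $O(x^{\varepsilon/(1+\varepsilon)}+\sqrt{\log T/T})$ for every $0<\varepsilon\le1$, since regret never exceeds $1$ and $\min\{1,\sqrt x\}\le x^{\varepsilon/(1+\varepsilon)}$. If the coordinator must also report each day whether $l_{I_t}^t=0$, it can ask every server, for $\tilde O(Ts)$ further bits.

\subsection{Lower Bound}\label{sec:lb}

\begin{theorem}\label{thm:lb}
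Let $0<\gamma\le1/2$ and $1\le p\le\infty$. Consider a broadcast protocol for $\ell_p$ aggregation that has $M$ bits of memory per server and sends at most $C$ bits in expectation on every oblivious cost stream.
\begin{enumerate}
\item[(a)] Let $R\ge0$ and $\rho=R+1/\sqrt{\gamma T}\le1/5$. If on every oblivious stream the regret is at most $R$ with probability at least $1/2+\gamma$, then
\[
C+TM\ \ge\ \frac{\gamma^2n}{224\,\rho^2}.
\]
\item[(b)] Suppose that at the end of each day $t$ the coordinator reports whether $l_{I_t}^t=0$. If on every oblivious stream each report is correct with probability at least $1/2+\gamma$, then $C\ge2\gamma Ts$, whatever $M$ is.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{pf:lb}. The theorem also applies to message-passing protocols, since they can be run on a broadcast channel.

To recover the statement of \citet{jia}, fix $\gamma$, let $T\ge900/\gamma$, and let $\Omega(1/\sqrt T)\le R\le1/6$. This contains the range $1/\sqrt T\le R<1/(2+2\sqrt{2\ln24})$ assumed in their proof. Part (a) becomes
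\[
C+TM\ge\kappa n/R^2
\]
for a constant $\kappa\in(0,1]$. Their memory hypothesis is $M\le K(n/(sTR^2)+1)$ for an unspecified constant $K$. Suppose that $K\le\kappa/4$, and assume only $M\le K(n/(TR^2)+1)$. If $n<TR^2$, then $M<1$, so $M=0$. Otherwise $TM\le\kappa n/(2R^2)$. In both cases $C=\Omega(n/R^2)$, and with reports $C=\Omega(n/R^2+Ts)$.

The original argument needs a small $K$ too, since it subtracts $TMs$ from a bound of order $n/R^2+Ts$. Ours also gives $\Omega(n/R^2+Ts)$ for protocols with reports and \emph{any} constant $K$, provided $s\ge2K/\kappa$. Indeed, under their hypothesis (a) gives $C+KT\ge\kappa n/(2R^2)$, and (b) gives $KT=O(C)$. Neither argument covers every constant $K$ without such side conditions.

\begin{thebibliography}{99}

\bibitem[Braverman et al.(2016)]{braverman}
M.~Braverman, A.~Garg, T.~Ma, H.~L. Nguyen, and D.~P. Woodruff.
Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}, 2016. arXiv:1506.07216.

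\bibitem[Catoni(2012)]{catoni}
O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 48(4), 2012.

\bibitem[Cesa-Bianchi et al.(2004)]{cls}
N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz. Minimizing regret with label efficient prediction. \emph{COLT}, 2004.

\bibitem[Cover and Thomas(2006)]{cover}
T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem[Han et al.(2018)]{how}
Y.~Han, A.~\"Ozg\"ur, and T.~Weissman. Geometric lower bounds for distributed parameter estimation under communication constraints. \emph{COLT}, 2018. arXiv:1802.08417.

\bibitem[Jia et al.(2024)]{jia}
Z.~Jia, Q.~Pang, T.~Tran, D.~Woodruff, Z.~Zhang, and W.~Zheng. Communication bounds for the distributed experts problem. \emph{NeurIPS}, 2024. arXiv:2501.03132.

\bibitem[Kanade et al.(2012)]{kanade}
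V.~Kanade, Z.~Liu, and B.~Radunovi\'c. Distributed non-stochastic experts. \emph{NIPS}, 2012. arXiv:1211.3212.

\bibitem[Neu(2015)]{neu}
G.~Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. \emph{NIPS}, 2015.

\bibitem[Sakhi et al.(2024)]{sakhi}
O.~Sakhi, I.~Aouali, P.~Alquier, and N.~Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. \emph{NeurIPS}, 2024.

\bibitem[Shamir(2014)]{shamir}
O.~Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. \emph{NIPS}, 2014. arXiv:1311.3494.

\bibitem[Srinivas et al.(2022)]{srinivas}
V.~Srinivas, D.~P. Woodruff, Z.~Xu, and S.~Zhou. Memory bounds for the experts problem. \emph{STOC}, 2022. arXiv:2204.09837.

\bibitem[Woodruff and Zhou(2026)]{wz}
D.~P. Woodruff and S.~Zhou. Better bounds for the distributed experts problem. arXiv:2603.09168, 2026.

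\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Lemma~\ref{lem:probe}}\label{pf:probe}

\begin{proof}
In the sum probe, $Y_i$ is a sum of independent Bernoulli variables and has mean $l_i$, so $\E[Y_i^2]\le l_i+l_i^2\le2$. Also $\E[2^N]=\prod_{i,j}(1+l_{i,j})\le e^n$, so $\E[2^{N/n}]\le e$ by Jensen's inequality.

In the $\ell_p$ probe, $N\le4n$ always. By \eqref{eq:or}, given $\theta$, expert $i$ is named in all four passes with probability $f(\theta)=h(l_i/\theta)^4$. Since $h(z)\le\min\{1,z\}$, we have $f\le g^2$, and $c$ is finite. Since $h$ is nondecreasing, $c\ge h(1)^4\ge(1-1/e)^4>1/7$. Hence
\[
\E[Y_i^2\mid\theta]=\frac{4f(\theta)}{c^2g(\theta)^2}\le200,
\qquad
\E[Y_i]=\frac1c\cdot\frac1T\sum_{k=1}^{T^2}f(k/T).
\]
As $f$ is nonincreasing, the Riemann sum $\frac1T\sum_kf(k/T)$ lies between $\int_{1/T}^Tf$ and $\int_0^\infty f$. The latter integral equals $c\,l_i$ by scaling. The two integrals differ by at most $1/T+\int_T^\infty\theta^{-4}\,d\theta\le2/T$. Dividing by $c$ gives the bounds on $\E[Y_i]$.
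\end{proof}

\subsection{Theorem~\ref{thm:ub}}\label{pf:ub}

\begin{proof}
If $qT<\Lambda$, the claim holds because regret is at most $1$. So assume $qT\ge\Lambda$, which gives $\eta\le1$.

\textbf{Regret.}~Let $m_i^t=\E_t[\hat l_i^t]$. By Lemma~\ref{lem:probe}, we have $m_i^t\in[0,1]$ and $\E_t[(\hat l_i^t)^2]\le V$, and the regret is at most $(\Delta+14)/T$, where $\Delta=\max_i\sum_t(m_{I_t}^t-m_i^t)$. Define
\[
W_t=\sum_iw_i^t,\qquad
A_t=W_t\exp\Bigl(\eta\sum_{\tau\le t}m_{I_\tau}^\tau\Bigr),\qquad
B_t=\sum_i\frac1{w_i^t}\exp\Bigl(-\eta\sum_{\tau\le t}m_i^\tau\Bigr).
\]
Then $A_0=B_0=n$. Since $W_T\ge w_i^T$ for every $i$, we have $A_TB_T\ge e^{\eta\Delta}$.

On day $t$, the $i$-th term of $B$ is multiplied by $(1+\eta\hat l_i^t)e^{-\eta m_i^t}$. This factor has conditional mean $(1+\eta m_i^t)e^{-\eta m_i^t}\le1$. Hence $\E[B_T]\le n$.

For $A$, put $\bar m=\sum_iw_i^{t-1}m_i^t/W_{t-1}$. We use $1/(1+z)\le1-z+z^2$ for $z\ge0$, and $e^z\le1+z+z^2$ for $z\in[0,1]$. Since $\hat l^t$ and $I_t$ are conditionally independent,
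\[
\E_t\Bigl[\frac{A_t}{A_{t-1}}\Bigr]
=\E_t\Bigl[\frac{W_t}{W_{t-1}}\Bigr]\,\E_t\bigl[e^{\eta m_{I_t}^t}\bigr]
\le(1-\eta\bar m+\eta^2V)(1+\eta\bar m+\eta^2)\le e^{2\eta^2V}.
\]
As $\eta^2VT=\Lambda$, this gives $\E[A_T]\le ne^{2\Lambda}$. By Cauchy--Schwarz,
\[
\E\bigl[e^{\eta\Delta/2}\bigr]\le\sqrt{\E[A_T]\,\E[B_T]}\le ne^{\Lambda}=\delta e^{2\Lambda}.
\]
By Markov's inequality, $\Delta\le4\Lambda/\eta=4\sqrt{VT\Lambda}$ with probability at least $1-\delta$. The regret is then $O(\sqrt{\Lambda/(qT)})$.

\textbf{Communication.}~Let $Z_t=1+N/n$ if day $t$ has a probe that sends $N$ names, and let $Z_t=0$ if it has no probe. Day $t$ costs $O(Z_t(n\log n+s+\log T))$ bits. Lemma~\ref{lem:probe} gives $\E_t[2^{Z_t}]\le1+32q$, so $\E[2^{\sum_tZ_t}]\le e^{32qT}$. By Markov's inequality, with probability at least $1-\delta$,
\[
\sum_tZ_t\le\frac{32qT+\ln(1/\delta)}{\ln2}\le48qT.\qedhere
\]
\end{proof}

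\subsection{Lower Bound Proof}\label{pf:lb}

\begin{proof}[Proof of Theorem~\ref{thm:lb}(a)]
Let $\epsilon=4\rho\le4/5$. For $X=(X_i^t)\in\{-1,1\}^{T\times n}$, give server $1$ the costs $(1-X_i^t)/2$ and give all other servers zero. Then $l_i^t=(1-X_i^t)/2$ for every $p$. Under $P_0$, the matrix $X$ is uniform. Under $P_i$, for $i\in[n]$, it has density $\prod_t(1+\epsilon X_i^t)$ with respect to $P_0$, so its entries are independent and those in column $i$ have mean $\epsilon$. The coins $\omega$ of all parties are independent of $X$.

Let the \emph{record} $\Pi$ be the transcript with the $M$ memory bits of server $1$ inserted after each day. Its expected length is at most $C+TM$, and $(\omega,\Pi)$ determines $I_1,\dots,I_T$. Let $Q_i$ be the law of $(\omega,\Pi)$ under $P_i$. We show that
\begin{equation}\label{eq:sandwich}
\frac{\gamma^2n}2\ \le\ \sum_{i=1}^n\KL(Q_0\|Q_i)\ \le\ 7\epsilon^2(C+TM).
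\end{equation}
Substituting $\epsilon=4\rho$ then proves (a).

\textbf{Low regret identifies the biased expert.}~Let $E_i$ be the event that $I_t=i$ on more than half of the days. The choice $I_t$ depends only on $\omega$ and the earlier days. So under $P_i$, the variables
\[
D_t=l_{I_t}^t-l_i^t-\tfrac\epsilon2\,\mathbf 1[I_t\ne i]
\]
are martingale differences, each of variance at most $1/2$. By Chebyshev's inequality, $\sum_tD_t>-\sqrt{T/\gamma}$ except with probability at most $\gamma/2$. If this holds and the regret is at most $R$, then
\[
\tfrac\epsilon2\,\bigl|\{t:I_t\ne i\}\bigr|<TR+\sqrt{T/\gamma}=\epsilon T/4,
\]
so $E_i$ occurs. Thus $Q_i(E_i)\ge1/2+\gamma/2$. The events $E_i$ are disjoint, so the average of $Q_0(E_i)$ over $i$ is at most $1/n\le1/2$. The gaps $Q_i(E_i)-Q_0(E_i)$ therefore average at least $\gamma/2$. Pinsker's inequality and convexity of the square give the left side of \eqref{eq:sandwich}.

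\textbf{A short record cannot identify it.}~Fix $\omega$. The inputs that produce a given record form a product set $S=S_1\times\dots\times S_T$, because the part of the record written on day $t$ is a function of the earlier parts and of the row $X^t$. Let $\mu\in[-1,1]^{T\times n}$ be the average of the points of $S$. The rows of a uniform point of $S$ are independent, so
\[
\frac{P_i(S)}{P_0(S)}=\E_{P_0}\Bigl[\prod_t(1+\epsilon X_i^t)\Bigm|X\in S\Bigr]=\prod_t(1+\epsilon\mu_i^t).
\]
For $z\ge-4/5$ we have $-\ln(1+z)\le\frac1{1+z}-1\le-z+5z^2$. Hence
\begin{equation}\label{eq:point}
\sum_{i=1}^n\ln\frac{P_0(S)}{P_i(S)}\le-\epsilon\sum_{t,i}\mu_i^t+5\epsilon^2\|\mu\|^2,
\end{equation}
where $\|\mu\|^2=\sum_{t,i}(\mu_i^t)^2$. Jensen's inequality on $S$ gives
\[
P_0(S)\,e^{\|\mu\|^2}\le\E_{P_0}\bigl[e^{\langle\mu,X\rangle}\bigr]=\prod_{t,i}\cosh\mu_i^t\le e^{\|\mu\|^2/2},
\]
which is the level-1 inequality $\|\mu\|^2\le2\ln(1/P_0(S))$.

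Now average \eqref{eq:point} over $(\omega,\Pi)\sim Q_0$. The left side becomes $\sum_i\KL(Q_0\|Q_i)$. The linear term vanishes, since $\mu$ averages to $\E_{P_0}[X]=0$. The last term averages to at most $(10\ln2)\,\epsilon^2H(\Pi\mid\omega)$, with the entropy in bits. For fixed $\omega$ the records are prefix-free, because the bits written so far determine whether the run is over. So $H(\Pi\mid\omega)\le C+TM$. Since $10\ln2<7$, the right side of \eqref{eq:sandwich} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}(b)]
Fix a day $t$ and a server $j$. Compare the all-zero stream with the stream that differs from it only in that $l_{i,j}^t=1$ for all $i$. The correct reports for day $t$ are opposite, so the probabilities of reporting zero differ by at least $2\gamma$. With the same coins, the two runs give the same report unless the all-zero run polls server $j$ on day $t$. That poll therefore occurs with probability at least $2\gamma$. Summing over $t$ and $j$ gives $C\ge2\gamma Ts$.
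\end{proof}

\section{Comparison with Earlier Proofs}

\textbf{Regret.}~The proof of \citet{jia} has four stages: a pathwise bound for exponential weights, a bound in expectation, Markov's inequality, and boosting, which invokes a separate high-probability theorem. The analysis of \citet{wz} bounds the expected regret. In Section~\ref{pf:ub}, the two potentials give the tail bound directly. Adaptivity needs no extra step, because $B_t$ sums over all experts and so the best expert may depend on the run.

\textbf{Estimation.}~Both earlier papers recover the value of a maximum of rescaled costs. \citet{jia} do so by counting records in a random order of the servers, and \citet{wz} by showing that few values pass a threshold. We compute only ORs, so a pass sends at most $n$ names in any order of the servers, and no server sends a real number. The inequality $f\le g^2$ is the whole variance calculation, for every $p$.

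\textbf{Lower bound.}~\citet{jia} import the $\Omega(n/\epsilon^2)$ bound of \citet{srinivas}. The second half of our proof of Theorem~\ref{thm:lb}(a) replaces that theorem and the results behind it. It also avoids the round-by-round comparison of divergences in \citet{shamir}. Placing all costs on one server reduces the memory correction from $TMs$ to $TM$.

\end{document}
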